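# The Limits of Diversity: Regret Lower Bounds for Concurrent Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In concurrent posterior sampling, $n$ agents draw independent MDPs from a common posterior before each episode and pool their data after it. Chen et al. (2022) give a per-agent Bayesian regret bound that decays like $1/\sqrt n$. We determine where this decay stops.

Consider time-homogeneous MDPs with $S\ge250$ states, $A\ge2$ actions and horizon $H\ge S^3A$, run for $K\ge SA$ episodes. Once $n$ exceeds a fixed polynomial in $SAHK$, the worst-case per-agent regret over priors is $H\min\{SA,\,1+S^2A/\log n\}$, up to a factor $O(\log(SAHK))$. It is $\Theta(HSA)$ for all such $n$ up to $e^S$. In that range, independent samples have no better worst-case order than one sample shared by all agents.

In the same setting we give two further constructions. For $A\le S$, a suitably chosen independent Dirichlet prior forces regret $\Omega(HSA/\log 2n)$. For large $S$, there is a correlated prior on which a lone agent has regret at most $42H$, while each member of any society of size $SA\le n\le e^{S/300}$ has regret $\Omega(HSA)$.

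## 1 Introduction

When several agents learn in the same environment, they can share experience and divide the work of exploring. Posterior sampling for reinforcement learning (PSRL) seems to divide this work automatically, since agents that draw different models try different policies. This diversity is a main argument for using it in concurrent learning [1, 2].

Chen et al. [1] analyzed the resulting algorithm. Over $T=KH$ time steps, they state per-agent Bayesian regret bounds of $\tilde O(HS\sqrt{AT/n})$ under a general prior and $\tilde O(H\sqrt{SAT/n})$ under a Dirichlet prior. Neither bound can decay forever, because the first episode is played without data. Their proofs also contain an additive per-agent term of order $H^2SA$, which does not depend on $n$ and would appear equally if all agents used the same sample.

It is natural to expect that diversity removes the factor $SA$ from this term. With many more agents than state-action pairs, it seems that every plausible action should soon be tried. We show that, for long horizons, this can require exponentially many agents.

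### 1.1 Our Contributions

The statements below assume $S\ge250$, $A\ge2$, $H\ge S^3A$ and $K\ge SA$. The theorems give weaker conditions where these suffice.

First, we construct one prior, independent across state-action pairs, on which concurrent PSRL has per-agent regret $\Omega(H\min\{SA,1+S^2A/\log 2n\})$ for every $n$. On the same prior, a coordinated team of at least $SA$ agents has per-agent regret at most $2H$.

Second, we prove an upper bound for every prior that matches this up to one logarithmic factor, when $n$ exceeds a polynomial in $SAT$. The worst-case regret therefore stays on a plateau of order $HSA$ until $n=\exp(\tilde\Theta(S))$. It then decays like $1/\log n$, and reaches order $H$ at $n=\exp(\tilde\Theta(S^2A))$.

Third, we prove a lower bound of $\Omega(HS\min\{S,A\}/\log 2n)$ with known rewards and suitably chosen independent Dirichlet transitions.

Fourth, we show that sharing data can multiply every agent's regret by $\Omega(SA)$. This uses a correlated prior, large $S$, and $SA\le n\le e^{S/300}$.

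### 1.2 Related Work

The Bayesian analysis of PSRL begins with [3]. Goo and Hong [4] recently proved leading-order minimax optimality for one agent in time-inhomogeneous MDPs. Concurrent regret bounds appear in [1, 5, 6]. For bandits, [7] analyzes Thompson sampling with a shared sample and obtains an additive term linear in the number of arms.

The closest lower bounds count rounds of interaction. Huang et al. [8] study this question for linear MDPs. In tabular MDPs with time-dependent transitions, Zhang et al. [9] show that $\Omega(H/\log_A K)$ batches are needed for near-optimal regret over $K$ episodes. Barnea, Levy and Mansour [10] show that reward-free exploration in $j<H$ phases needs $\Omega(A^{(H-1)/j}/j)$ agents.

These tabular bounds hold for all algorithms and rest on combination locks. A time-homogeneous combination lock spends one state per level, so it delays $n$ agents for about $S/\log_A n$ episodes. Our bound is specific to posterior sampling and reaches $\min\{SA,S^2A/\log n\}$ episodes. We know of no earlier lower bound of this order.

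Our construction also arranges its obstacles in sequence, as combination locks do. Our upper bound uses the known-set and escape-probability argument of Kearns and Singh [11] and the posterior sampling identity of [3]. Nava et al. [12] used that identity to analyze batches of Thompson samples. Our last example uses the observation of Russo and Van Roy [13] that Thompson sampling ignores informative actions once they are known to be suboptimal. Harm from pooled data between different groups of users was studied in [14]; our agents are identical.

## 2 Problem Formulation

An MDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution, and rewards in $[0,1]$. We call a state-action pair a *row*. As in [1], the reward and transition laws of a row do not depend on the period $h\in[H]$. The true MDP $M^*$ is drawn from a prior $\phi$.

A policy is *optimal* if it is optimal from every state and period. We write $\pi_M$ for an optimal policy of $M$, chosen by a fixed measurable rule.

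**Algorithm 1: Concurrent PSRL [1].** In each episode $k=1,\dots,K$:

1. Each agent $p\in[n]$ independently draws $M_{kp}$ from the posterior given all earlier data.
2. Agent $p$ runs $\pi_{M_{kp}}$ for one episode in $M^*$, independently of the other agents.
3. All trajectories are added to the common data.

The per-agent Bayesian regret is
$$
\mathcal R_n(K,\phi)=\frac1n\sum_{k=1}^K\sum_{p=1}^n\mathbb E\Big[V^{M^*}_{\pi_{M^*}}-V^{M^*}_{\pi_{M_{kp}}}\Big],
$$
where $V^M_\pi$ is the expected return of $\pi$ in $M$. We put $T=KH$. The letters $c,C$ denote positive absolute constants. Our lower bounds hold for every tie-breaking rule.

## 3 Regret Bounds for Large Societies

### 3.1 General Prior

**Theorem 3.1. (Lower Bound under General Prior)** Let $A\ge2$, let $r$ be an integer with $5\le r\le S/50$, and let $H\ge2SAr(r+\log_2S)$. There is a prior $\phi$ with independent rows such that, for all $n$ and $K$,
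$$
\mathcal R_n(K,\phi)\ge cH\min\Big\{K,\ SA,\ 1+\frac{SAr}{\log 2n}\Big\}.
$$
On this prior, if $n\ge SA$, a coordinated algorithm has per-agent regret at most $2H$ for every $K$.

The choice $r=\lfloor S/50\rfloor$ is allowed whenever $S\ge250$ and $H\ge S^3A$. For polynomially many agents, one can take $r$ of order $\log n$. The bound $\Omega(H\min\{K,SA\})$ then holds at horizons exceeding $SA$ by only logarithmic factors.

The construction makes every optimal policy visit $\Theta(SA)$ unknown rows in a fixed order. These alternate between *gates* and *locks*. An unknown gate sends a constant fraction of the agents that reach it to a state with no reward. An unknown lock hides $2r$ bits. It tests each agent's sample against those bits and diverts all but an exponentially small fraction of the agents to a harmless region. Almost nobody gets far enough to scout the next gate, so the whole society meets the gates one at a time.

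**Theorem 3.2. (Upper Bound under General Prior)** There is an absolute constant $C_0$ such that, for all $S,A,H,K$, every prior $\phi$ and every $n\ge(2SAT)^{C_0}$,
$$
\mathcal R_n(K,\phi)\le H\Big(5+\min\Big\{SA,\ \frac{2C_0S^2A\log(2SAT)}{\log n}\Big\}\Big).
$$
If all agents instead use one shared sample in each episode, the per-agent regret is at most $H(SA+5)$.

**Corollary 3.1.** Let $S\ge250$, $A\ge2$, $H\ge S^3A$, $K\ge SA$ and $n\ge(2SAT)^{C_0}$. Then
$$
cH\min\Big\{SA,1+\frac{S^2A}{\log n}\Big\}\le\sup_\phi\mathcal R_n(K,\phi)\le CH\min\Big\{SA,1+\frac{S^2A\log(2SAT)}{\log n}\Big\}.
$$
In particular, the supremum is $\Theta(HSA)$ if also $n\le e^S$.

### 3.2 Dirichlet Prior

**Theorem 3.3. (Lower Bound under Dirichlet Prior)** Let $S\ge250$, $A\ge2$ and $H\ge SA\log_2S$. There is a prior $\phi$ with known deterministic rewards and independent Dirichlet transition rows such that, for all $n$ and $K$,
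$$
\mathcal R_n(K,\phi)\ge cH\min\Big\{K,\ 1+\frac{S\min\{S,A\}}{\log2n}\Big\}.
$$

The Dirichlet parameters depend on the row, and some are very large or very small. The theorem says nothing about the uniform Dirichlet prior.

### 3.3 Consequences for the $1/\sqrt n$ Rate

The general-prior proof in [1, Appendix D.2] assumes $n=O(S^2AT\log(SAnT))$. It replaces $\min\{2H^2SAn,nT\}$ by $\sqrt{2H^2SAnT}$, although the geometric mean of these two quantities is larger by a factor $\sqrt n$.

This step cannot be repaired. Take $A=2$, $H=S^3A$, $K=SA$ and $n=S^2AT$, with $S$ large. The stated per-agent bound is $\tilde O(H)$, while Theorem 3.1 gives $\Omega(HSA)$.

Similarly, Theorem 3.3 shows that the Dirichlet bound needs an additive term or a restriction on $n$. Our results are consistent with the intermediate bounds in [1] that keep the term $H^2SAn$.

## 4 When Sharing Data Hurts

One might still expect that an agent loses little by joining a society. This also fails.

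**Theorem 4.1. (Harm from Cooperation)** Let $S$ exceed an absolute constant, and let $A\ge2$ and $H\ge S^3A$. There is a prior $\phi$ such that
$$
\mathcal R_1(K,\phi)\le42H\quad\text{for all }K,
$$
$$
\mathcal R_n(K,\phi)\ge cHSA\quad\text{for all }K\ge SA\text{ and }SA\le n\le e^{S/300}.
$$

In this example, one action reveals the entire MDP. A lone agent tries it early. With constant probability, a society first learns that the action is suboptimal and never tries it.

## 5 Conclusion

For long horizons and large societies, we have determined the worst-case regret of concurrent PSRL up to a logarithmic factor. Our priors are adversarial: they induce the agents to take large risks for very small gains. The lower bounds therefore concern posterior sampling, and do not apply to all concurrent algorithms. The remaining factor $\log(SAT)$ is open, as is the exact rate under Dirichlet priors.

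---

# Supplementary Material

## A Time-Dependent Scores in a Time-Homogeneous MDP

A *template* has a finite set of core states and one further state $\dagger$. Each core row either has a transition law on the core or is *fatal*, meaning that it leads to $\dagger$. Every core state has a non-fatal row.

Each row has integer *scores* $f_1,\dots,f_H$, bounded in absolute value by some $F\ge1$. For a common integer $q\ge1$, the difference $f_{h+q}-f_h$ may depend on the row but not on $h$. Thus the scores are affine plus $q$-periodic in time.

Let $Q^0$ be the optimal action-value function for the total score, with fatal rows allowed only in period $H$. An action is *dominated* at $(s,h)$ if it is fatal and $h<H$, or if its $Q^0$-value is at least $1$ below the best one.

**Lemma A.1. (Clock Lemma)** Let $H\ge\max\{100,2q\}$ and $\delta=1/(100H^2F)$. Give each core row an arbitrary *tag* $\tau\in[0,1/(10H)]$. After adding $q$ states, we obtain a time-homogeneous MDP with the following properties.

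(a) A core row follows the template, except that with probability $\delta$ it *leaks* and leaves the core for good. Rows with constant scores do not leak.

(b) Its reward is the deterministic value $\frac12+\varepsilon(f_H+\tau)$, where $\varepsilon>0$ depends only on $q,H,F$. Its transition law depends only on $q,H,F$ and on its own template transition and scores.

(c) No optimal policy uses a dominated action.

(d) A fatal row $(s,a)$ has gap $V_h^*(s)-Q_h^*(s,a)\ge H/5$ for $h\le H/2$.

*Proof.* Make $\dagger$ absorbing with reward $0$. Add states $z_0,\dots,z_{q-1}$, where $z_i$ moves to $z_{i-1\bmod q}$. The reward is $1$ at $z_0$ and $1/2$ at the other $z_i$.

For the analysis, subtract $1/2$ from all rewards. With $l$ periods remaining, $\dagger$ is worth $-l/2$ and $z_i$ is worth $N_i(l)/2$, where
$$
N_i(l)=\#\{0\le j<l:\ j\equiv i \bmod q\}.
$$

Fix a row and put $\lambda_i=f_{H-i-1}-f_{H-i}$ for $0\le i<q$. Successive differences of the scores are $q$-periodic, so
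$$
f_{H-l}-f_H=\sum_i\lambda_iN_i(l).
$$
Let $\bar\lambda=\sum_i\lambda_i/(q+1)$, $\kappa=1/(8F(q+1))$ and $\varepsilon=\delta\kappa$. A leak goes to a state drawn from
$$
\nu(z_i)=\frac1{q+1}+2\kappa(\lambda_i-\bar\lambda),\qquad \nu(\dagger)=\frac1{q+1}-2\kappa\bar\lambda .
$$
These numbers are nonnegative and sum to one. Since $\sum_iN_i(l)=l$, a leak in period $h$ has expected worth $\kappa(f_h-f_H)$.

Credit this worth to the period in which the row is played. The expected credited payoff of the row in period $h$ is then exactly $\varepsilon(f_h+\tau)$. This is also true for a row with constant scores, without any leak.

Credited payoffs total at most $\varepsilon H(F+1)\le0.01$ in absolute value. A fatal row adds a loss of at least $0.49(H-h)$. Its gap is therefore at least $0.49(H-h)-0.02$. This proves (d) and shows that fatal rows are not optimal before period $H$.

For any policy that avoids fatal rows before period $H$, the value divided by $\varepsilon$ differs from the template value by at most
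$$
H\cdot\frac1{10H}+\delta H\cdot HF=0.11 .
$$
The first term accounts for tags and the second for leaks. Hence $|Q^*/\varepsilon-Q^0|\le0.11$ on the allowed actions, which proves (c). □

An agent leaks during an episode with probability at most $\delta H\le0.01$.

## B Proof of the Lower Bound under General Prior

### B.1 Construction

Let $L=2^d$ be the largest power of two not exceeding $S/10$. Put
$$
A'=\lfloor A/2\rfloor,\qquad m=LA'/2,\qquad D=4r+d+1,\qquad q=4r+D+1 .
$$
Then $SA/120\le m\le SA/40$.

**Time.** Divide the periods into cycles of length $q$, with phases $0,\dots,q-1$, so that period $H$ has phase $q-1$. Number the complete cycles $t=0,1,\dots$. Any initial incomplete cycle has number $-1$.

Cycle $t\ge0$ belongs to *stage*
$$
\sigma(t)=\min\{\lfloor t/(r+1)\rfloor+1,\ 2m\}.
$$
The hypothesis on $H$ gives $(2m(r+1)+1)q\le H/2$. So the first $r+1$ cycles of every stage end by period $H/2$.

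Define the affine functions
$$
\ell_\sigma(t)=\sum_{i=1}^{\sigma-1}\big(2t+1-2i(r+1)\big),\qquad\sigma\in[2m].
$$
The signs of the summands show that, for $t\ge0$, the stage $\sigma(t)$ maximizes $\ell_\sigma(t)$ by a margin of at least $1$.

**States.** The core has three parts.

- There are *rooms* $w_0,\dots,w_{4r}$. The room $w_0$ is the *lobby* and is the initial state. The other rooms are also labelled by the pairs $(i,b)\in[2r]\times\{0,1\}$.
- There is a tree, formed by a path of $4r$ nodes above a complete binary tree of depth $d$. Its $L$ leaves have depth $D-1$.
- There is a *retired* copy of the lobby and the tree.

Including $\dagger$ and the clock, there are $20r+4L+d+3\le S$ states. Any remaining states are unreachable and absorbing.

**Rooms and tree.** In room $w_e$, the agent can stay or go to the root. The *punctual* choice is to go at phase $e$ and to stay at all other phases. It scores $0$, and the other choice scores $-B'$, with $B'$ fixed below. The retired lobby follows the rule of $w_0$ and leads to the retired tree. At an inner node, the agent chooses a child and scores $0$.

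**Leaves.** Assign $A'$ of the $2m$ stages to each leaf. Stage $\sigma$ has a *plain* and a *bold* action at its leaf. In cycle $t$, each scores $H\ell_\sigma(t)$ plus a bonus. Stage $2j-1$ is *gate $j$*, with parameter $\theta_{2j-1}\in\{\text{open},\text{shut}\}$. Stage $2j$ is *lock $j$*, with parameter $\theta_{2j}\in\{0,1\}^{2r}$.

| Action | Transition | Bonus |
|---|---|---|
| Gate, plain | lobby | $0$ |
| Gate, bold | lobby if open; fatal if shut | $1$ |
| Lock, plain | retired lobby | $0$ |
| Lock $j$, bold | room $(i,\theta_{2j}(i))$, with $i$ uniform on $[2r]$ | $-H$ at penalized phases; $1$ otherwise |

The *penalized phases* of lock $j$ are the phases $e+D$ for which $w_e$ has a label $(i,1-\theta_{2j}(i))$.

In the retired tree, each stage has only a plain action, with bonus $0$, leading to the retired lobby. Spare action labels duplicate an action that is not bold.

Let $F_0$ be an integer bounding the absolute values of all leaf scores, for all $\theta$. Put $B'=F=2HF_0+1$. All scores are affine plus $q$-periodic, so Lemma A.1 gives an MDP $M_\theta$.

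Tag the bold row of stage $\sigma$ with a different number for each value of $\theta_\sigma$, and set the other tags to zero. Scores are integers, so one play of this row reveals $\theta_\sigma$ through its reward.

The prior takes the coordinates of $\theta$ independent and uniform. Only the bold row of stage $\sigma$ depends on $\theta_\sigma$, so the rows are independent.

### B.2 Useful Lemmas

**Lemma B.1. (Behavior of an Agent)** Run an optimal policy of $M_{\theta'}$ in $M_\theta$. Until the agent leaks or plays a fatal row, it makes exactly one leaf action in each complete cycle $t$, and that action belongs to stage $\sigma(t)$. If the agent is not retired, then:

- at a gate, it is bold exactly when $\theta'$ says that the gate is open;
- at lock $j$, it is bold exactly when it came from the lobby or from a room $(i,b)$ with $b=\theta'_{2j}(i)$.

*Proof.* A punctual agent leaving $w_e$ acts at a leaf at phase $e+D$, and $4r<e+D\le q-1$. It then waits in a room until the next cycle. So punctual play makes one leaf action in each complete cycle and none in cycle $-1$. The phase of that action identifies the room from which the agent came.

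Consider any state and period reachable by punctual play, allowing a lock to lead to any room. By Lemma A.1(c), it suffices to show that every other choice is dominated in the template of $\theta'$.

A non-punctual move gives a total score of at most $-B'+HF_0=-HF_0-1$. Punctual play secures at least $-HF_0$. So non-punctual moves are dominated, and we need only compare punctual continuations.

Subtract $H\ell_{\sigma(t)}(t)$ from the leaf score in each cycle $t$. This changes all punctual continuations by the same amount. Each leaf action now scores at most $1$. An action of the wrong stage, or a penalized bold action, scores at most $1-H$.

While the correct leaf is still reachable, using the correct plain action in every cycle secures total $0$. There are at most $H/q\le H-2$ cycles. Therefore moving away from the correct leaf, choosing a wrong stage, and taking a penalized bold action each give total at most $-2$. All three are dominated.

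At a shut gate, the bold action is fatal. At an open gate, both actions lead to the lobby and the bold one scores $1$ more. At a lock, an unpenalized bold action secures total at least $1$. The plain action leads to the retired copy, where the total is at most $0$. □

Call a coordinate of $\theta$ *known* once the data have revealed it. Under the posterior, the unknown coordinates are independent and uniform.

An agent *plays* a gate or lock if it uses its bold action. It *passes* a lock if it is bold in each of the first $r+1$ cycles of that stage. By Lemma B.1, it can play a later stage only after passing this lock.

Consequently, the following property is preserved from one episode to the next: for some $J$, the known locks are $1,\dots,J$, and all gates after gate $J+1$ are unknown. Call such a state of knowledge *regular*, and let $J_k$ be the value of $J$ before episode $k$. Episode $k$ is *exposed* if $J_k<m$ and one of the gates $1,\dots,J_k+1$ is unknown.

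**Lemma B.2. (Cost of an Exposed Episode)** Given the history before an exposed episode, each agent's expected regret in that episode is at least $H/25$.

*Proof.* Consider the first unknown gate. All earlier coordinates are known, so the agent reaches this gate unless it leaks. With probability $1/4$, the gate is shut and the agent's sample says that it is open. The agent then plays a fatal row by period $H/2$.

Regret is the expected sum of the nonnegative gaps $V_h^*-Q_h^*$ along the trajectory. By Lemma A.1(d), it is at least $0.99\cdot\frac14\cdot\frac H5\ge H/25$. □

**Lemma B.3. (Number of Exposed Episodes)** Start from a regular state of knowledge with $J_1\le1$, and put $v=3+4(\log n)/r$. The expected number of exposed episodes among the first $K$ is at least
$$
\frac1{10}\min\Big\{K-1,\ \Big\lfloor\frac{m-1}{10v}\Big\rfloor\Big\}.
$$

*Proof.* Condition on the history before episode $k$ and on the true $\theta$, and write $J=J_k$. The agents' trajectories are then independent and identically distributed.

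**Passing an unknown lock.** An agent's behavior up to its first play of lock $j>J$ does not depend on its sampled value $\theta'_{2j}$, which is uniform. To pass, its sample must agree with the truth at $r$ independent uniform indices in $[2r]$. Each index is new with probability at least $1/2$. A new index produces a disagreement with probability $1/2$. Whatever happened earlier in the episode, the agent therefore passes with probability at most
$$
\rho=(3/4)^r\le1/4 .
$$

To play lock $J+1+i$, an agent must pass $i$ unknown locks. A union bound over agents gives
$$
\mathbb E[J_{k+1}-J_k]\le\sum_{i\ge0}\min\{1,n\rho^i\}\le v .
$$
By Markov's inequality, unconditionally,
$$
\mathbb P(J_{k+1}=m)\le\frac{kv}{m-1}.\tag{B.1}
$$

**Returning to an exposed episode.** Under the same conditioning, suppose that $J<m$ and episode $k$ is not exposed. Let $\alpha_j$ and $\beta_j$ be the probabilities that a given agent plays and passes lock $j$. Then
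$$
\alpha_{J+1}\ge0.99,\qquad\beta_j\le\alpha_j/4\quad(J<j\le m),\qquad\alpha_{j+1}\ge0.45\,\beta_j\quad(J<j<m).
$$
The first inequality holds because all coordinates before lock $J+1$ are known. For the last, gate $j+1$ is unknown, so the agent's sample says that it is shut with probability $1/2$. In that case the agent proceeds to lock $j+1$ unless it leaks.

Let $E_j$ be the event that someone plays lock $j$ and nobody passes it. Let $G_j$ be the event that someone passes lock $j$ and nobody plays lock $j+1$. Write $\alpha=\alpha_{j+1}$. Convexity of $(1-x)^n$ gives
$$
\mathbb P(G_j)=(1-\alpha)^n-(1-\beta_j)^n\le n(1-\alpha)^{n-1}\cdot\tfrac{11}9\alpha,
$$
$$
\mathbb P(E_{j+1})=(1-\beta_{j+1})^n-(1-\alpha)^n\ge n(1-\alpha)^{n-1}\cdot\tfrac34\alpha .
$$
Thus $\mathbb P(G_j)\le2\,\mathbb P(E_{j+1})$.

Let $Z$ be the event that someone plays lock $m$, so that $E_m\subseteq Z$. Splitting according to the furthest progress of any agent,
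$$
0.99\le\sum_{J<j<m}\big(\mathbb P(E_j)+\mathbb P(G_j)\big)+\mathbb P(Z)\le3\sum_{J<j<m}\mathbb P(E_j)+3\,\mathbb P(Z).
$$
The events $E_j$ with $J<j<m$ are disjoint. On each of them, $J_{k+1}=j$ and gate $j+1$ remains unknown, so episode $k+1$ is exposed.

Now remove the conditioning, and let $x_k$ be the probability that episode $k$ is exposed. Including the cases where episode $k$ is exposed or $J_k=m$, we obtain
$$
x_k+x_{k+1}+\mathbb P(J_{k+1}=m)\ge0.3 .
$$
By (B.1), $x_k+x_{k+1}\ge0.2$ whenever $k\le(m-1)/(10v)$. Summing over such $k\le K-1$ proves the lemma. □

### B.3 Proof of Theorem (3.1)

*Proof.* The first episode is exposed. Since $\max\{1,x/10\}\ge(x+1)/11$, Lemmas B.2 and B.3 give
$$
\mathcal R_n(K,\phi)\ge\frac H{275}\min\Big\{K,\ 1+\Big\lfloor\frac{m-1}{10v}\Big\rfloor\Big\}.
$$
The lower bound follows from $m\ge\max\{8,SA/120\}$ and $1/v\ge\frac17\min\{1,r/\log2n\}$.

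For the coordinated algorithm, send agent $\sigma\in[2m]$ directly to the bold row of stage $\sigma$. With probability at least $1-2m\delta H\ge0.99$, none of these agents leaks, and $\theta$ is revealed. Repeat until this happens, then act optimally. This takes at most two episodes in expectation. □

## C Proof of the Upper Bound under General Prior

### C.1 Useful Lemmas

Put
$$
\gamma=\frac1{SAK},\qquad\eta=\frac\gamma{4H},\qquad\zeta=\frac1{6SAK},\qquad N=\Big\lceil\frac{S^2}{\eta^2}\log\frac{4S^2A}\zeta\Big\rceil .
$$
Let $X_k$ be the set of rows observed at least $N$ times before episode $k$. Call a model *plausible* at episode $k$ if, on each row of $X_k$, it is within $\eta$ of the estimates from the first $N$ observations. This applies both to mean rewards and to transition laws in total variation.

By Hoeffding's inequality for each coordinate, $M^*$ is implausible with probability at most $\zeta$. The same bound holds for $M_{kp}$, since it has the same law as $M^*$ given the history.

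For a set $X$ of rows, let $e(M,X)$ be the probability that $\pi_M$, run in $M$, plays a row outside $X$. Let $e(M,X,x)$ be the probability that $x$ is the first such row.

**Lemma C.1. (Coupling)** Suppose that the transition laws of $M$ and $M'$ are within $2\eta$ on $X$. The runs of $\pi_M$ in the two models can be coupled so that, except with probability $\gamma/2$, their states and actions agree up to and including the first play outside $X$.

*Proof.* Couple each transition from a row of $X$ maximally. The total failure probability is at most $2\eta H=\gamma/2$. □

**Lemma C.2. (Regret and Escape Probability)** The expected regret of an agent in episode $k$ is at most $H\,\mathbb E[e(M^*,X_k)]+2H/K$.

*Proof.* Write $M=M_{kp}$. Since $M$ and $M^*$ have the same law, the expected regret equals $\mathbb E[V^M_{\pi_M}-V^{M^*}_{\pi_M}]$. When both models are plausible, Lemma C.1 gives
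$$
V^M_{\pi_M}-V^{M^*}_{\pi_M}\le He(M,X_k)+H\gamma/2+2\eta H\le He(M,X_k)+\gamma H.\tag{C.1}
$$
Implausibility contributes at most $2\zeta H$, and $\gamma+2\zeta\le2/K$. Finally, $X_k$ is determined by the history, so $\mathbb E[e(M,X_k)]=\mathbb E[e(M^*,X_k)]$. □

### C.2 Proof of Theorem (3.2)

*Proof.* Fix an integer $u\ge1$ and an episode $k$. We attach a list of rows to each model $M$.

Start with $Y_0=X_k$. While $i<u$ and $e(M,Y_i)>1/K$, choose $x_{i+1}$ to maximize $e(M,Y_i,\cdot)$, breaking ties in a fixed order, and put $Y_{i+1}=Y_i\cup\{x_{i+1}\}$. This gives distinct rows $x_1,\dots,x_l$ outside $X_k$, with $l\le u$ and
$$
e(M,Y_{i-1},x_i)>\gamma\qquad(1\le i\le l).
$$

The *signature* of $M$ records three things:

- whether $M$ is plausible;
- the list $x_1,\dots,x_l$;
- the transition probabilities of $x_1,\dots,x_{l-1}$, rounded down to multiples of $\eta/S$.

The number of signatures is at most
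$$
W=2(SA+1)^u(1+S/\eta)^{S(u-1)} .
$$

Suppose that $M^*$ is plausible and $M$ has the same signature. If $l\ge1$, the two models are within $2\eta$ on $Y_{l-1}$. By Lemma C.1, the policy $\pi_M$ run in $M^*$ plays each listed row with probability at least $\gamma/2$.

Given the history, the signature of $M^*$ has posterior mass below $\zeta/W$ with probability at most $\zeta$. Outside this event and the event of implausibility, condition on the history and $M^*$. Each agent then independently plays each given row of the list of $M^*$ with probability at least $\zeta\gamma/(2W)$.

Assume that
$$
n\ge4NW/(\zeta\gamma).\tag{C.2}
$$
By the Chernoff bound, a given listed row receives fewer than $N$ observations with probability at most $e^{-N/4}\le\zeta/(SA)$. Hence, with probability at least $1-3\zeta$, the entire list of $M^*$ is contained in $X_{k+1}$.

Let $k_0=\lfloor SA/u\rfloor+1\le2SA$. With probability at least $1-3k_0\zeta\ge1-1/K$, this happens in each of the first $k_0$ episodes. There are only $SA$ rows, so one of these lists is shorter than $u$. By the stopping rule for lists, $e(M^*,X_k)\le1/K$ for all $k>k_0$.

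Thus $\mathbb E[e(M^*,X_k)]\le2/K$ for $k>k_0$. Lemma C.2 gives
$$
\mathcal R_n(K,\phi)\le H(k_0+4)\le H(SA/u+5).
$$

For a suitable absolute constant $C_0$, condition (C.2) holds whenever $n\ge(2SAT)^{C_0(1+S(u-1))}$. Put $y=\log n/(C_0\log(2SAT))\ge1$ and $u=1+\lfloor(y-1)/S\rfloor$. Then (C.2) holds and $u\ge\max\{1,y/(2S)\}$. This proves the first claim.

Now suppose that all agents share one sample $M_k$. Consider an episode in which $M_k$ and $M^*$ are plausible and $e(M_k,X_k)>1/K$. By Lemma C.1, each agent plays the first listed row of $M_k$ with probability at least $\gamma/2$. That row enters $X_{k+1}$ with probability at least $1-\zeta$.

The expected number of such episodes is therefore at most $SA/(1-\zeta)\le SA+1$. By (C.1), all other episodes together contribute at most $KH(1/K+\gamma+2\zeta)\le3H$. □

## D Proof of the Lower Bound under Dirichlet Prior

We first construct a finitely supported prior $\phi_0$ using gates only, and then approximate it by Dirichlet priors.

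### D.1 Construction

Take $L=2^d$ as in Appendix B. Put $A'=\min\{\lfloor A/2\rfloor,L\}$ and $m=LA'\ge S\min\{S,A\}/400$.

The core is a complete binary tree of depth $d$, together with relay states $y_1,\dots,y_{A'}$ that lead to the root. The agent starts at the root and moves in cycles $t=0,1,\dots$ of length $q=d+2$. There are at most $S$ states in total, and $mq\le H/2$.

Stage $\sigma=A'(g-1)+i$, for $g\in[L]$ and $i\in[A']$, has a plain and a bold action at leaf $g$. Both lead to $y_i$, except that the bold action is fatal if gate $\sigma$ is shut. Spare labels duplicate actions that are not bold. Under $\phi_0$, the gates are independent and each is shut with probability $1/2$.

Let
$$
\ell_\sigma(t)=\sum_{j=1}^{\sigma-1}(2t+1-2j)=2(\sigma-1)t+\ell_\sigma(0).
$$
In cycle $t$, the move into leaf $g$ scores $4A'(g-1)t$, and the move out of $y_i$ scores $4(i-1)t$. The leaf action scores $2\ell_\sigma(0)$, plus $1$ if it is bold. Other moves score $0$.

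A cycle through stage $\sigma$ thus scores $2\ell_\sigma(t)$, plus $1$ if it is bold. Apply Lemma A.1 with all tags zero. The rewards do not depend on the gates. Leaf actions have constant scores, so they do not leak, and one play reveals a gate.

Every cycle without a fatal action returns to the root at the same time. By Lemma A.1(c), in cycle $t<m$ an optimal policy chooses stage $t+1$, and is bold exactly when that gate is open.

### D.2 Proof of Theorem (3.3)

*Proof.* **The bound under $\phi_0$.** Let $J_k$ be the largest number of leaf actions taken by an agent in a single episode before episode $k$, capped at $m$. If $J_k<m$, all gates after gate $J_k$ are unknown. The proof of Lemma B.2 then shows that episode $k$ costs each agent at least $H/25$.

Average over the true gates and the agent's sample. An agent survives $i$ unknown gates with probability at most $(3/4)^i$. Hence
$$
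\mathbb E[J_{k+1}-J_k]\le\sum_{i\ge0}\min\{1,n(3/4)^i\}\le v':=5+4\log n .
$$
By Markov's inequality, $J_k<m$ with probability at least $1/2$ whenever $k-1\le m/(2v')$. Therefore
$$
\mathcal R_n(K,\phi_0)\ge\frac H{50}\min\Big\{K,\ 1+\Big\lfloor\frac m{2v'}\Big\rfloor\Big\}.\tag{D.1}
$$
This argument also allows tie-breaking that is randomized and depends on the history.

**Approximation by Dirichlet priors.** For $\xi>0$, define $\phi_\xi$ with the same rewards and with independent Dirichlet rows. A bold row with relay $y_i$ has parameter $\xi$ at $y_i$ and at $\dagger$, and parameter $\xi^2$ elsewhere. Any other row, with law $P$ under $\phi_0$, has parameters $P(s')/\xi+\xi^2$. As $\xi\to0$, the prior $\phi_\xi$ converges weakly to $\phi_0$.

Fix $n$, $K$ and a sequence $\xi\to0$. There are finitely many histories, and the likelihood of each is a polynomial in the transition probabilities. So for every history with positive marginal likelihood under $\phi_0$, the posterior converges weakly to the posterior under $\phi_0$. The other histories have probability tending to zero.

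By compactness, pass to a subsequence along which the joint law of a sample and its chosen policy converges, at every history of positive likelihood. The set of pairs $(M,\pi)$ with $\pi$ optimal for $M$ is closed. The limiting laws therefore describe Algorithm 1 under $\phi_0$, with randomized, history-dependent tie-breaking.

The joint law of $M^*$ and a history is the product of the prior, the likelihood, and the probability that the algorithm chooses the recorded actions. All three factors converge, and values are continuous in $M^*$. So the regret converges along the subsequence. It follows that $\liminf_{\xi\to0}\mathcal R_n(K,\phi_\xi)$ is at least the right side of (D.1).

It remains to choose one $\xi$ for all $n$ and $K$. Regret is nondecreasing in $K$, so only $K\le m$ matters. For $n\ge e^m$, the bound involves only the first episode, whose per-agent regret does not depend on $n$. Only finitely many pairs $(n,K)$ remain, so a single small $\xi$ gives (D.1) with half the constant. □

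## E Proof of Theorem (4.1)

*Proof.* Use the construction of Appendix B with $S-1$ states, horizon $H-1$ and $r=\lfloor(S-1)/50\rfloor$. Make two changes.

1. Give the bold row of gate 2 a different tag for every value of the whole vector $\theta$. Playing this gate now reveals the MDP.
2. Add a new initial state, all of whose actions lead to the lobby. With probability $1-1/m$, its reward is $1/2$. With probability $1/m$, it gives a *signal*: the reward is $1$ if gate 2 is open and $0$ if it is shut.

Neither change affects Lemma B.1. The unknown coordinates remain independent and uniform under the posterior.

**A lone agent.** In any episode where $\theta$ is not fully known, the agent plays the stage of the first unknown coordinate with probability at least $0.45$. Indeed, it reaches that stage unless it leaks. It always plays a lock on arrival, and it plays an unknown gate with probability $1/2$.

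From any history, the expected number of further episodes until $\theta$ is known is therefore at most $2m/0.45\le5m$.

Let $k^*$ be the episode in which $\theta_3$, the status of gate 2, becomes known. The same argument gives $\mathbb E k^*\le3/0.45\le7$. A signal occurs in one of the first $k^*$ episodes with probability at most $\mathbb Ek^*/m\le7/m$. If none occurs, the agent has played gate 2 and knows $\theta$.

The expected number of episodes that start with $\theta$ unknown is thus at most $7+(7/m)\cdot5m=42$. All later episodes have zero regret.

**A society.** Let $SA\le n\le e^{S/300}$, with $S$ large. Then $n\rho\le1/8$, $v\le4$ and $n/m\ge40$.

Gate 2 is shut with probability $1/2$. Given this, the first episode has the following properties:

- someone receives a signal, except with probability $e^{-40}$;
- someone plays lock 1, except with probability $0.55^n$;
- nobody passes lock 1, except with probability $n\rho$.

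So with probability at least $1/3$, the first episode ends in a regular state of knowledge with $J=1$, in which gate 2 is known to be shut. No agent ever plays gate 2 after that, and further signals carry no information.

Lemmas B.2 and B.3 apply to the remaining $K-1$ episodes. For $K\ge SA$, they give
$$
\mathcal R_n(K,\phi)\ge\frac13\cdot\frac{H-1}{25}\cdot\frac1{10}\min\Big\{K-2,\ \Big\lfloor\frac{m-1}{40}\Big\rfloor\Big\}\ge cHSA .
$$
□
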